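# Dimension-Free Approximation by Geometric Vector Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric vector perceptron (GVP) with vector gating can approximate rotation- and reflection-equivariant functions of $\nu$ vectors. The original theorem requires three specified inputs to be linearly independent and does not bound the size of the module. Here, we prove a quantitative theorem that holds on all inputs and whose constants do not depend on $\nu$. A single GVP of width $N$ approximates every equivariant Barron function uniformly on a ball with error $O(N^{-1/2})$. This rate is optimal for each of the three widths of the module, even when the other two are unlimited. We also show that any one-hidden-layer ReLU network approximating an equivariant function can be replaced by an exactly equivariant GVP, at a polylogarithmic cost in width.

## 1 Introduction

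Networks for molecular structure are often built to commute with rotations and reflections. Universal approximation theorems show that this restriction loses no equivariant function in the limit. They leave open whether a function with a small unconstrained network also has a small equivariant one.

*Equivariant universality theorems* combine input vectors with invariant coefficients. Jing et al. (2021) proved such a theorem for the vector-gated GVP, on inputs whose first three vectors form a basis. Invariant theory removes the need for a basis (Villar et al., 2021; Yarotsky, 2022; Liu & Kileel, 2026), and $6\nu+1$ generic norms suffice as invariant features (Dym & Gortler, 2022). These results do not bound the network that computes the coefficients. Siegel et al. (2026) obtain rates for Hölder functions under several symmetries, with exponents that deteriorate as the dimension of the orbit space grows.

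*Barron-type theorems* avoid this deterioration for dense layers. They give error $O(N^{-1/2})$ with $N$ units when the target is a mixture of ridge functions (Barron, 1993; Bach, 2017; E et al., 2022). The closest earlier work we know is that of Lawrence (2022), who carries Barron's theorem to symmetric networks by group averaging. For rotations, that construction uses a new, purpose-built nonlinearity. The underlying difficulty is that a rotation-averaged unit is an integral, which a standard finite architecture does not compute.

Here, we prove the optimal dimension-free rate for the GVP itself, with ordinary sigmoids and no additional layers. The main step shows that a rotation-averaged ReLU unit can be approximated in Lipschitz norm using six vector norms and polylogarithmically many sigmoids. Multilevel sampling then removes the logarithms, and a topological argument gives the matching lower bound.

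## 2 Geometric Vector Perceptrons

The input $V\in\mathbb R^{\nu\times3}$ has rows $v_1,\dots,v_\nu$. Matrices carry the Frobenius inner product and norm, and $B_\rho=\{V:\|V\|\le\rho\}$. A function $F$ with values in $\mathbb R^3$ is *equivariant* if $F(VR^T)=RF(V)$ for all $R\in O(3)$.

**Vector gating.** As in the theorem of Jing et al. (2021), we take no scalar inputs and sum the output channels:

$$
f(V)=\mathbf 1^T\Big[\sigma_g\big(W_g\,\sigma^+(W_m\,y(V)+b_m)+b_g\big)\odot W_\mu W_hV\Big]. \tag{1}
$$

Here $y(V)\in\mathbb R^h$ lists the row norms of $W_hV$. There are $m$ hidden scalar units and $\mu$ gated vectors, and we call $h,m,\mu$ the *widths*. Every such $f$ is equivariant. A sum of GVPs is a GVP whose widths are the sums of their widths.

The gate $\sigma_g$ is the logistic function. We assume that $\sigma^+$ is $C^\infty$ and not a polynomial, as is the case for the logistic function and $\tanh$.

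**The earlier theorem.** Let $\Omega^\nu$ consist of the inputs with $0<\|v_i\|\le b$ and $v_1,v_2,v_3$ independent. Jing et al. approximate continuous equivariant functions on $\Omega^\nu$ with $\mu=6$ and error $6bC\epsilon$, where $C$ bounds the coefficients of $F$ in the basis $v_1,v_2,v_3$. These coefficients can be unbounded, so we read their result as a statement about compact subsets of $\Omega^\nu$. Theorem 3 shows that some such restriction is needed.

## 3 Dense Layers and Barron Functions

A dense network with $n$ units has the form

$$
g(V)=a_0+\sum_{j=1}^n a_j\,(\langle W_j,V\rangle+\beta_j)_+,\qquad a_j\in\mathbb R^3,\quad W_j\in\mathbb R^{\nu\times3}.
$$

Its *path norm* is $\sum_{j\ge1}\|a_j\|\|W_j\|$. Its *group average*, with respect to Haar probability measure, is

$$
\bar g(V)=\int_{O(3)}R^Tg(VR^T)\,dR .
$$

Averaging produces an equivariant function and fixes equivariant functions. It does not increase the uniform norm on an invariant set.

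**Barron norm.** For $F:B_\rho\to\mathbb R^3$, let $\|F\|_{\mathcal B}$ be the infimum of the total masses of positive measures $\alpha$ on $\{(e,W,\beta):\|e\|=\|W\|=1,\ \beta\in\mathbb R\}$ such that

$$
F(V)=\int e\,\big[(\langle W,V\rangle+\beta)_+-\beta_+\big]\,d\alpha\qquad(V\in B_\rho). \tag{2}
$$

This is the usual norm of infinitely wide ReLU networks, with no charge for biases. Equivariant functions vanish at the origin, so no constant term is needed. Group averaging does not increase this norm, because it only mixes rotated copies of $\alpha$.

## 4 Results

Throughout, $C$ and $c$ denote positive absolute constants whose values may change. In particular, they do not depend on $\nu$. The proofs are in the Appendix.

**Theorem 1.** *Let $\nu,N\ge1$ and $\rho>0$. For every equivariant $F:B_\rho\to\mathbb R^3$ of finite Barron norm, there is a GVP $f$ with $h,m,\mu\le N$ such that*

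$$
\sup_{B_\rho}\|F-f\|\le\frac{C\rho\,\|F\|_{\mathcal B}}{\sqrt N},\qquad \operatorname{Lip}_{B_\rho}(f)\le C\|F\|_{\mathcal B}.
$$

The bound includes coplanar, collinear and vanishing inputs, and taking $\rho=b\sqrt\nu$ covers all of $\Omega^\nu$. As for dense layers, the target and the domain enter only through $\rho\|F\|_{\mathcal B}$.

**Transfer from dense layers.** The construction also applies to an individual network, without any regularity assumption on the target.

**Theorem 2.** *Let $g$ be a dense network with $n$ units and path norm $A$. For $\rho>0$ and $0<\delta\le1/10$, there is a GVP $f$ with*

$$
h\le6n,\qquad m,\mu\le Cn\log^C(1/\delta),\qquad \operatorname{Lip}_{B_\rho}(f-\bar g)\le\delta A .
$$

*Consequently, for every invariant set $K\subset B_\rho$ and every equivariant $F$ on $K$,*

$$
\sup_K\|F-f\|\le\sup_K\|F-g\|+\delta A\rho .
$$

Since dense networks are universal, this recovers universality for continuous equivariant functions on every compact invariant set. It also transfers, up to logarithms, every uniform rate that dense networks attain with polynomially bounded path norm and polynomially small error.

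**Optimality.** The rate in Theorem 1 cannot be improved, even in a much larger class of models.

**Theorem 3.** *Let $\nu\ge4N$ and $\rho>0$. There is an equivariant $F$ with $\|F\|_{\mathcal B}\le1$ such that*

$$
\sup_{V\in B_\rho}\big\|F(V)-V^T\Theta(\Psi(V))\big\|\ge\frac{\rho}{231\sqrt N}
$$

*for every continuous $\Psi:B_\rho\to\mathbb R^N$ and every function $\Theta:\mathbb R^N\to\mathbb R^\nu$.*

A GVP has this form whenever $\min(h,m,\mu)\le N$: take $\Psi$ to be its norms, its hidden scalars or its gates. So does a stack of GVPs of any depth with at most $N$ gates in total. Thus the width required for error $\epsilon$, in the worst case over $\nu$ and over targets with $\rho\|F\|_{\mathcal B}\le1$, is $\Theta(\epsilon^{-2})$. Each of the three widths must be this large.

The proof of Theorem 3 uses a globally continuous $F$ and inputs with $\|v_i\|\le\rho/(2\sqrt N)$. For $b=\rho/(2\sqrt N)$ these lie in the closure of $\Omega^\nu$. Taking $N=6$ shows that six gates cannot give arbitrarily small uniform error on all of $\Omega^\nu$ when $\nu\ge24$.

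## 5 Conclusion

A single vector-gated GVP attains the dimension-free approximation rate of dense layers while remaining exactly equivariant, and this rate is optimal. The results concern width. Our approximants have controlled Lipschitz constants, but their individual weights can be large, and we make no claim about training. Optimality is in the regime $\nu\ge4N$; for fixed $\nu$ and $N\to\infty$, faster rates are not excluded.

## Appendix

An averaged unit depends on only three linear combinations of the input vectors. We first identify functions of three vectors that a GVP computes cheaply (A.1), and show that they approximate the averaged unit (A.2, A.3). The theorems follow in A.4–A.6.

### A.1 Averaged units and blocks

For $Z\in\mathbb R^{3\times3}$, write $G=ZZ^T$ and define

$$
M_\psi(Z)=\int_{O(3)}\psi(\langle Z,R\rangle)\,R\,dR,\qquad \kappa(t)=\max(-1,\min(1,t)).
$$

The group average of $e\,\psi(\langle W,V\rangle)$ is $M_\psi(Z)^Te$ with $Z=W^TV$. Even functions $\psi$ give $M_\psi=0$, and $\psi(t)=t$ gives $Z/3$. The odd part of $(t+\beta)_+$ is $t/2+(\beta/2)\kappa(t/|\beta|)$. Hence the unit with parameters $\omega=(e,W,\beta)$ has average

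$$
u_\omega(V)=\Big[\frac Z6+\frac\beta2M_\kappa\Big(\frac Z{|\beta|}\Big)\Big]^Te, \tag{3}
$$

where the second term is omitted if $\beta=0$.

An *exponential sum of order $k$* is a function $\sum_{j\le k}Q_j(G)e^{-P_j(G)}$, with real polynomials $P_j,Q_j$ of degree at most $k$. A *block of order $k$* is a function

$$
T(Z)=\sum_{j\le k}e^{-P_j(G)}Q_j(G)\,Z,
$$

where each $Q_j$ is now a $3\times3$ matrix of such polynomials. Blocks vanish at $0$, their orders add under sums, and rescaling $Z$ preserves the order. The gradient in $Z$ of an exponential sum of order $k$ is a block of order $2k$.

**Lemma 1.** *If $T$ is a block of order $k$, then $V\mapsto T(W^TV)^Te$ is a limit, in Lipschitz norm on $B_\rho$, of GVPs with $h=6$, $m=(2k+1)^6$ and $\mu=6k$.*

*Proof.* Let $z_1,z_2,z_3$ be the rows of $W^TV$. Choose $W_h$ to produce the vectors $z_i$ and $z_i+z_j$ for $i<j$. By polarization, the entries of $G$ are quadratic polynomials in their six norms $y$. The target is therefore a sum of $3k$ terms $Q(y)e^{-P(y)}z_i$ with $\deg P,\deg Q\le2k$. All limits below are in $C^1$ on a cube containing $y(B_\rho)$.

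First, two gates suffice for each term, since

$$
Qe^{-P}=\lim_{\tau\to0}\lim_{a\to\infty}\frac{e^a}{\tau}\big[\sigma_g(-P+\tau Q-a)-\sigma_g(-P-a)\big].
$$

The factors $\pm e^a/\tau$ go into $W_\mu$.

Next, we produce the polynomial gate inputs by finite differences, following Mhaskar (1996). A smooth nonpolynomial function has a point $t_0$ at which none of its derivatives vanishes (see Pinkus, 1999). For a multi-index $\gamma$,

$$
\partial_w^\gamma\,\sigma^+(t_0+w\cdot y)\big|_{w=0}=y^\gamma\,(\sigma^+)^{(|\gamma|)}(t_0).
$$

For $|\gamma|\le2k$, the corresponding forward differences with step $\eta$ use only the units with $w\in\eta\{0,\dots,2k\}^6$. As $\eta\to0$, linear combinations of these shared units approximate all gate inputs at once.

Finally, $y$ and the $z_i$ are bounded and Lipschitz on $B_\rho$. So $C^1$ convergence of the coefficients gives Lipschitz convergence of the outputs. ∎

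### A.2 Two estimates

**Lemma 2.** *For $Z\ne0$, an interval $I$ and Haar-distributed $R$,*

$$
\Pr(\langle Z,R\rangle\in I)\le C\sqrt{|I|/\|Z\|}.
$$

*Proof.* The rotation by $\theta$ about a unit axis $a$ is

$$
S_\theta=aa^T+\cos\theta\,(\mathrm{Id}-aa^T)+\sin\theta\,[a]_\times .
$$

Thus $\theta\mapsto\langle Z,S_\theta R\rangle$ is a constant plus a sinusoid, whose amplitude satisfies

$$
A_a(R)^2=\langle ZR^T,\mathrm{Id}-aa^T\rangle^2+\langle ZR^T,[a]_\times\rangle^2 .
$$

As $a$ ranges over the six axes $e_i$ and $(e_i+e_j)/\sqrt2$, the matrices $\mathrm{Id}-aa^T$ and $[a]_\times$ span $\mathbb R^{3\times3}$. So the six events $\{A_a(R)\ge c\|Z\|\}$ cover $O(3)$. Each is invariant under $R\mapsto S_\theta R$ for its own axis. A sinusoid of amplitude $A$ spends a fraction at most $C\sqrt{|I|/A}$ of its period in any interval of length $|I|$. Averaging over $\theta$ on each event and summing proves the claim. ∎

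If $\psi$ is Lipschitz and piecewise $C^1$, Lemma 2 justifies differentiating under the integral at $Z\ne0$. Since $\|R\|^2=3$, we obtain

$$
\|DM_\psi(Z)\|\le3\,\mathbb E\,|\psi'(\langle Z,R\rangle)|,\qquad \|DM_\kappa(Z)\|\le C\min(1,\|Z\|^{-1/2}). \tag{4}
$$

We will localize with the functions

$$
H_\ell(x)=e^{-\ell x^2}\sum_{i<\ell}\frac{(\ell x^2)^i}{i!}\in[0,1],\qquad H_\ell'(x)=-\frac{2\ell^\ell}{(\ell-1)!}\,x^{2\ell-1}e^{-\ell x^2}.
$$

Write $[u](x)$ for the largest absolute value at $x$ of a function $u$ and its partial derivatives of order at most two. The inequality $\ell^\ell/\ell!\le e^\ell$ bounds $|H_\ell'|$ and $|H_\ell''|$ by $C\ell^2(1+x^{-2})(x^2e^{1-x^2})^\ell$. Together with $H_\ell(0)=1$ and $H_\ell(\pm\infty)=0$, this gives

$$
[H_\ell]\le C\ell^2\ \text{ on }\mathbb R,\qquad [1-H_\ell]\le Ce^{-c\ell}\ \text{ for }|x|\le\tfrac12,\qquad [H_\ell]\le Ce^{-c\ell x^2}\ \text{ for }|x|\ge2. \tag{5}
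$$

The next lemma turns a bounded number of nested radicals into one short exponential sum.

**Lemma 3.** *Fix $s$, and let $\Lambda$ be sufficiently large. Let $A_1,\dots,A_{s+1}$ be real polynomials of degree at most $s$ with coefficients bounded by $\Lambda$. On a ball $\|Z\|\le r$ with $r\le\Lambda$, define successively*

$$
x_i=A_i(G,x_1,\dots,x_{i-1})^{-1/2}\quad(i\le s),\qquad u=A_{s+1}(G,x_1,\dots,x_s),
$$

*and suppose that every radicand lies in $[1/\Lambda,\Lambda]$. Then there is an exponential sum $E$ of order $k\le\log^C\Lambda$ with $[E-u]\le1/\Lambda$ on the ball, derivatives being taken in $Z$. Its exponents satisfy $P_j\ge0$ everywhere, and all its coefficients are bounded by $e^k$. The constants depend only on $s$.*

*Proof.* The idea is to guess the dyadic size of every radicand, use polynomials that are accurate if the guesses are right, and suppress the wrong guesses.

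Let $p$ be the Taylor polynomial of $x^{-1/2}$ at $2$, of degree $D=\lceil C_1\log\Lambda\rceil$. Then $[p-x^{-1/2}]\le Ce^{-cD}$ on $[1/4,2]$. Put $j_0=\lceil\log_2(4\Lambda)\rceil$. For $|j|\le j_0$, the polynomial $p_j(x)=2^{-j/2}p(2^{-j}x)$ satisfies

$$
[p_j-x^{-1/2}]\le\Lambda^Ce^{-cD}\quad\text{on }I_j=[2^{j-2},2^{j+1}]. \tag{6}
$$

For an integer $\ell$ to be chosen, set $h_j(x)=H_\ell(2^{-j}x)$ for $-j_0\le j<j_0$, together with $h_{j_0}=1$ and $h_{-j_0-1}=0$. The functions $\theta_j=h_j-h_{j-1}$, $|j|\le j_0$, sum to $1$ on $\mathbb R$. By (5), $[\theta_j]\le\ell^2\Lambda^C$ everywhere, and

$$
[\theta_j](x)\le\Lambda^Ce^{-c\ell}\quad\text{for }x\in[1/(2\Lambda),2\Lambda]\setminus I_j. \tag{7}
$$

For $J=(j_1,\dots,j_s)$, define polynomials in $G$ by

$$
a_i^J=A_i(G,x_1^J,\dots,x_{i-1}^J),\qquad x_i^J=p_{j_i}(a_i^J),\qquad u^J=A_{s+1}(G,x_1^J,\dots,x_s^J).
$$

Their degrees are at most $D^C$. Their coefficients, and their derivatives through order two on the ball, are at most $\exp(D^C)$. Put

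$$
w^J=\prod_{i=1}^s\theta_{j_i}(a_i^J),\qquad E=\sum_Jw^Ju^J .
$$

Since $a_i^J$ depends only on $j_1,\dots,j_{i-1}$, summing over $j_s,\dots,j_1$ in turn gives $\sum_Jw^J=1$. Therefore $E-u=\sum_Jw^J(u^J-u)$, a sum of at most $D^C$ terms.

Fix $Z$ in the ball and an index $J$. Let $a_i$ denote the true radicands. The chain rule gives $[a_i],[x_i]\le\Lambda^C$. Take $C_1$ large. Induction using (6) shows that, whenever $a_t^J(Z)\in I_{j_t}$ for all $t<i$,

$$
[a_i^J-a_i](Z)\le\Lambda^Ce^{-cD},\qquad\text{and hence}\qquad a_i^J(Z)\in[1/(2\Lambda),2\Lambda].
$$

The constants here do not depend on $C_1$. There are two cases.

- If $a_i^J(Z)\in I_{j_i}$ for every $i$, the same induction bounds $u^J-u$, and $[w^J](Z)\le(\ell\Lambda)^C$. So $[w^J(u^J-u)](Z)\le(\ell\Lambda)^Ce^{-cD}$.
- Otherwise, (7) applies at the first $i$ with $a_i^J(Z)\notin I_{j_i}$. Every term produced by the product and chain rules contains $\theta_{j_i}$ or one of its derivatives at this point. So $[w^J(u^J-u)](Z)\le\ell^C\exp(D^C-c\ell)$.

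Taking $C_1$ large and then $\ell=\lceil D^{C_2}\rceil$ with $C_2$ large makes the total at most $1/\Lambda$.

Finally, each $w^J$ expands into at most $2^s$ terms $Qe^{-P}$, with $P$ a sum of squares. The degrees and the logarithms of the coefficients are bounded by a power of $D$, as required. ∎

### A.3 Approximating the averaged unit

**Proposition.** *For $0<\delta\le1/10$ there is a block $T$ of order at most $C\log^C(1/\delta)$ with $\operatorname{Lip}(T-M_\kappa)\le\delta$ on all of $\mathbb R^{3\times3}$.*

*Proof.* It suffices to obtain error $C\sqrt\delta$ for all sufficiently small $\delta$. Put $L=\log(1/\delta)$.

**Step 1: a rational profile.** We adapt the rational approximation of Newman (1964), using the trapezoidal rule as in Stenger (1993). For $y>0$ and real $t\ne0$,

$$
y^4\operatorname{Im}(iy-t)^{-4}=\phi(y/t),\qquad \phi(x)=\frac{4(x^5-x^7)}{(1+x^2)^4},\qquad \int_0^\infty\phi(x)\frac{dx}x=-\frac\pi2 .
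$$

With $y_j=e^{j/L}$, define

$$
S(t)=-\frac2{\pi L}\sum_{|j|\le3L^2}y_j^4\operatorname{Im}(iy_j-t)^{-4}.
$$

Since $|\phi(x)|+|x\phi'(x)|\le C\min(|x|,1/|x|)$, we have $|S(t)|+|tS'(t)|\le C$.

The function $\phi(e^z)$ is holomorphic near the strip $|\operatorname{Im}z|\le1$ and decays exponentially along it. By Poisson summation, the untruncated sum differs from $\operatorname{sgn}t$ by at most $Ce^{-2\pi L}$. For $\delta^2\le|t|\le\delta^{-2}$, the omitted terms total at most $C\delta$. Thus $|S(t)-\operatorname{sgn}t|\le C\delta$ in this range.

The function $\frac12(S(t+1)-S(t-1))$ has a primitive

$$
\psi(t)=\operatorname{Re}\sum_j\gamma_j(\lambda_j-t)^{-3}
$$

with at most $CL^2$ terms, where $|\gamma_j|\le\delta^{-12}$, $\operatorname{Im}\lambda_j\ge\delta^3$ and $|\lambda_j|\le2\delta^{-3}$.

We have $|\psi'-\kappa'|\le C$ almost everywhere. Outside the $\delta^2$-neighborhoods of $\pm1$, we have $|\psi'-\kappa'|\le C\delta$; for $|t|\ge1/\delta$ this follows from the bound on $S'$. The variable $\langle Z,R\rangle$ can enter those neighborhoods only if $\|Z\|\ge1/2$. By Lemma 2, it then does so with probability at most $C\delta$. Hence (4) gives

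$$
\operatorname{Lip}(M_\psi-M_\kappa)\le C\delta. \tag{8}
$$

Moreover,

$$
M_\psi=\frac12\nabla\operatorname{Re}\sum_j\gamma_jU_{\lambda_j},\qquad U_\lambda(Z)=\int_{O(3)}(\lambda-\langle Z,R\rangle)^{-2}\,dR. \tag{9}
$$

**Step 2: evaluating the integral.** Parameterize $SO(3)$ by unit quaternions $q$, so that uniform measure on $S^3$ maps to Haar measure. Then $\langle Z,R(q)\rangle=q^T\Gamma(Z)q$ for a real symmetric $4\times4$ matrix $\Gamma(Z)$ (Horn, 1987).

Multiplying $Z$ on either side by a rotation conjugates $\Gamma(Z)$ orthogonally. For $Z=\operatorname{diag}(d_1,d_2,d_3)$, its eigenvalues are $\pm d_1\pm d_2\pm d_3$ with an even number of minus signs. By the signed singular value decomposition, its characteristic polynomial is therefore $\chi(\lambda;G,\det Z)$, where

$$
\chi(\lambda;G,y)=\lambda^4-2\lambda^2\operatorname{tr}G-8\lambda y+2\operatorname{tr}(G^2)-(\operatorname{tr}G)^2 .
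$$

For a positive definite $4\times4$ matrix $A$, computing the volume of an ellipsoid in polar coordinates gives $\int_{S^3}(q^TAq)^{-2}dq=(\det A)^{-1/2}$. We apply this to $A=\lambda\,\mathrm{Id}-\Gamma(Z)$ with $\lambda$ large and continue analytically. For $\operatorname{Im}\lambda>0$,

$$
\int_{SO(3)}(\lambda-\langle Z,R\rangle)^{-2}\,dR=\chi(\lambda;G,\det Z)^{-1/2}, \tag{10}
$$

with the branch asymptotic to $\lambda^{-2}$.

To identify this branch, let $\zeta_i=\chi^{(i+1)}/\chi^{(i)}$ for $0\le i\le3$, with derivatives taken in $\lambda$. When $y=\pm\det Z$, each $\chi^{(i)}$ has only real roots, all bounded by $\sqrt3\|Z\|$. Since $\zeta_i$ is the sum of $1/(\lambda-t)$ over these roots $t$,

$$
|\chi^{(i)}|\ge(\operatorname{Im}\lambda)^{4-i},\qquad \operatorname{Im}\zeta_i\le-\frac{\operatorname{Im}\lambda}{(|\lambda|+\sqrt3\|Z\|)^2}. \tag{11}
$$

Using principal square roots, set

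$$
J_\lambda(G,y)=24^{-1/2}\prod_{i=0}^3\sqrt{\zeta_i}.
$$

At $y=\det Z$, this is holomorphic in $\lambda$ on the upper half-plane, has square $1/\chi$, and is asymptotic to $\lambda^{-2}$. It therefore equals (10). As $O(3)=SO(3)\cup(-SO(3))$,

$$
U_\lambda(Z)=u_\lambda(G,\det G),\qquad u_\lambda(G,w)=\tfrac12\big[J_\lambda(G,\sqrt w)+J_\lambda(G,-\sqrt w)\big].
$$

**Step 3: approximation on a large ball.** Put $r_0=\delta^{-2}$, let $\|Z\|\le2r_0$, and let $\lambda$ be one of the $\lambda_j$. By (11), there is $\eta=\delta^{C}$ such that, on the complex $\eta$-neighborhoods of $(G,\pm\det Z)$,

$$
\delta^C\le|\chi^{(i)}|\le\delta^{-C},\qquad |\zeta_i|\le\delta^{-C},\qquad \operatorname{Im}\zeta_i\le-\delta^C. \tag{12}
$$

So $J_\lambda$ is holomorphic and bounded by $\delta^{-C}$ there.

If $|w-\det G|<\eta^2/4$, the two square roots of $w$ lie within $\eta/2$ of $\det Z$ and $-\det Z$, in some order. The symmetric expression $u_\lambda$ is single-valued, continuous, and holomorphic off $w=0$. It is thus holomorphic on a neighborhood of $(G,\det G)$ of radius $c\eta^2$. Cauchy's estimates now give, for $0<\tau\le c\eta^2$ and with derivatives in $Z$,

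$$
\big[u_\lambda(G,\det G+\tau)-U_\lambda\big]\le\tau\delta^{-C}.
$$

Choose $\tau$ to be a fixed power of $\delta$ that makes the right side at most $\delta^{14}$.

The function $\operatorname{Re}\big(\gamma_ju_{\lambda_j}(G,\det G+\tau)\big)$ has the form required by Lemma 3. To see this, work with real and imaginary parts, and note that $\sqrt a=a\cdot a^{-1/2}$ and $1/a=(a^{-1/2})^2$ for $a>0$. We first compute $y=\sqrt{\det G+\tau}$. For each of $\pm y$, we then compute the $\zeta_i$ by dividing by $|\chi^{(i)}|^2$, and finally use

$$
\sqrt\zeta=\sqrt{\frac{|\zeta|+\operatorname{Re}\zeta}2}-i\sqrt{\frac{|\zeta|-\operatorname{Re}\zeta}2}\qquad(\operatorname{Im}\zeta<0).
$$

The last two radicands are at least $(\operatorname{Im}\zeta)^2/(4|\zeta|)$. By (12) and the choice of $\tau$, every radicand lies between $\delta^C$ and $\delta^{-C}$. The number of operations is an absolute constant.

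Apply Lemma 3 with $\Lambda=\delta^{-C}$ to each pole and add the results. By (8) and (9), we obtain an exponential sum $E$ of order $k\le L^C$ such that

$$
\operatorname{Lip}(\nabla E-M_\kappa)\le C\delta\quad\text{on }\|Z\|\le2r_0. \tag{13}
$$

Since $\nabla E(0)=M_\kappa(0)=0$ and $\|M_\kappa\|\le\sqrt3$, we also have $\|\nabla E\|\le C/\delta$ on this ball. The nonnegative exponents and the coefficient bound give, on the whole space,

$$
[E](Z)\le\exp(L^C)\,(1+\|Z\|)^{L^C}. \tag{14}
$$

**Step 4: a global bound.** Let $\xi(Z)=H_\ell(\|Z\|/r_0)$, where $\ell=\lceil L^{C_3}\rceil$, and put $T=\xi\nabla E$. Because $H_\ell$ is even and $\|Z\|^2=\operatorname{tr}G$, this is a block of order at most $2k+\ell$. For $Z\ne0$,

$$
DT-DM_\kappa=\nabla E\otimes\nabla\xi+\xi\,(D\nabla E-DM_\kappa)-(1-\xi)DM_\kappa .
$$

Suppose $\|Z\|\le2r_0$. The first term is at most $C\ell^2/(\delta r_0)=C\ell^2\delta$. The second is at most $C\delta$ by (13). The third is at most $C\delta$, by (5) when $\|Z\|\le r_0/2$ and by (4) otherwise.

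Suppose instead that $x=\|Z\|/r_0\ge2$. By (5) and (14),

$$
\|DT\|\le\exp(L^C)\,x^{L^C}e^{-c\ell x^2}\le\delta
$$

once $C_3$ is large. Also $\|DM_\kappa\|\le C\delta$ by (4).

Hence $\operatorname{Lip}(T-M_\kappa)\le C\ell^2\delta\le C\sqrt\delta$. ∎

### A.4 Proof of Theorem 2

By positive homogeneity of the ReLU, $\bar g=\sum_jA_ju_{\omega_j}$, where $A_j=\|a_j\|\|W_j\|$ and each $\omega_j$ has $\|e\|=\|W\|=1$.

In (3), replace $M_\kappa$ by the block from the Proposition. The map $V\mapsto W^TV$ is $1$-Lipschitz, and the factors $\beta$ and $1/|\beta|$ cancel in the Lipschitz constant. So each unit changes by at most $\delta/2$ in Lipschitz norm, whatever its bias.

The resulting bracket in (3) is a block of order at most $C\log^C(1/\delta)$. Realize each one by Lemma 1 to within a further $\delta/2$, and add the $n$ GVPs with weights $A_j$. This proves the first assertion.

The second follows from $f(0)=\bar g(0)=0$ and $\sup_K\|F-\bar g\|\le\sup_K\|F-g\|$. ∎

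### A.5 Proof of Theorem 1

We use multilevel sampling (Heinrich, 2001; Giles, 2008), drawing many coarse units and few fine corrections.

We may assume $F\ne0$. Choose a measure $\alpha$ in (2) with mass $B\le2\|F\|_{\mathcal B}$. Averaging (2) over the group gives $F=B\,\mathbb E\,u_\omega$ with $\omega\sim\alpha/B$.

Let $T_0=0$. For $l\ge1$, let $T_l$ be the block from the Proposition with $\delta=2^{-l}/10$. Let $u_{\omega,l}$ be (3) with $T_l$ in place of $M_\kappa$, and set

$$
d_{\omega,0}=u_{\omega,0},\qquad d_{\omega,l}=u_{\omega,l}-u_{\omega,l-1}.
$$

Each $d_{\omega,l}$ is given by a block of order at most $C(l+1)^C$. As a function of $Z=W^TV$, it is $C2^{-l}$-Lipschitz and vanishes at $0$.

We use the vector contraction inequality of Maurer (2016). Suppose that real functions $\psi_j$ and vector functions $\phi_j$ on a countable set satisfy $|\psi_j(V)-\psi_j(V')|\le\|\phi_j(V)-\phi_j(V')\|$. Then, for independent uniform signs,

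$$
\mathbb E\sup_V\sum_j\varepsilon_j\psi_j(V)\le\sqrt2\,\mathbb E\sup_V\sum_{j,i}\varepsilon_{ji}\,\phi_j(V)_i .
$$

By continuity, it applies on $B_\rho$.

Draw $n_l$ independent samples $\omega_j$. We symmetrize and apply the inequality to each of the three output coordinates, with both signs. The six suprema are nonnegative because $0\in B_\rho$. Writing $\Xi_j$ for independent $3\times3$ matrices of uniform signs, we obtain

$$
\mathbb E\sup_{B_\rho}\Big\|\frac1{n_l}\sum_{j\le n_l}d_{\omega_j,l}-\mathbb E\,d_{\omega,l}\Big\|\le\frac{C2^{-l}\rho}{n_l}\,\mathbb E\Big\|\sum_{j\le n_l}W_j\Xi_j\Big\|\le\frac{C2^{-l}\rho}{\sqrt{n_l}}. \tag{15}
$$

The last step uses $\mathbb E\|\sum_jW_j\Xi_j\|^2=3n_l$, which does not involve $\nu$.

Given $n\ge1$, take $l_0=\lceil\log_2n\rceil$ and $n_l=\lceil n2^{-l}\rceil\le3n2^{-l}$ for $0\le l\le l_0$. At each level, fix samples whose error is at most the bound in (15). Let $\tilde f$ be $B$ times the sum of the resulting empirical means. Then

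$$
\sup_{B_\rho}\|F-\tilde f\|\le CB\rho\Big(2^{-l_0}+\sum_{l\ge0}\frac{2^{-l/2}}{\sqrt n}\Big)\le\frac{CB\rho}{\sqrt n},\qquad \operatorname{Lip}(\tilde f)\le CB\sum_{l\ge0}2^{-l}.
$$

By Lemma 1, $\tilde f$ is a Lipschitz limit of GVPs whose three widths are at most

$$
\sum_{l\le l_0}Cn_l(l+1)^C\le C_4n .
$$

If $N\ge C_4$, take $n=\lfloor N/C_4\rfloor$ and a GVP sufficiently close to $\tilde f$. If $N<C_4$, take $f=0$, since (2) gives $\|F\|\le B\rho$ on $B_\rho$. ∎

### A.6 Proof of Theorem 3

The idea is to find three inputs that sum to zero and have the same features. The three model outputs must then sum to zero, while the three target values do not.

Put $n=4N$ and $a=\rho/(4\sqrt N)$. Let $F$ be the group average of

$$
g(V)=\frac a{2n}\sum_{i=1}^n\kappa(V_{i1}/a)\,e_1 .
$$

The identity $a\kappa(t/a)=(t+a)_+-(t-a)_+-a$ shows that $\|F\|_{\mathcal B}\le1$.

A coordinate of a uniform point on $S^2$ is uniform on $[-1,1]$. So, on inputs with $v_i=ax_ie_1$,

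$$
F(V)=\frac a{2n}\sum_{i=1}^n\gamma(x_i)\,e_1,\qquad \gamma(x)=\int_0^1t\,\kappa(xt)\,dt .
$$

We have $\gamma(x)\le x/3$ for $x\ge-1$, with $\gamma(-1)=-1/3$ and $\gamma(2)=11/24$.

Consider the triangle

$$
\Delta=\{x\in\mathbb R^3:x_1+x_2+x_3=0,\ x_1,x_2,x_3\ge-1\},
$$

whose vertices are the permutations of $(2,-1,-1)$. The sum $\gamma(x_1)+\gamma(x_2)+\gamma(x_3)$ is nonpositive on $\Delta$ and equals $-5/24$ at each vertex.

Let $X$ be the $2N$-skeleton of the polytope $\Delta^n$. As a skeleton of a contractible complex, it is $(2N-1)$-connected. The group $\mathbb Z/3$ acts by cyclically permuting the coordinates in every factor. This action is free on $X$, because the only fixed point of $\Delta^n$ is its center.

For $x\in X$ and $k=1,2,3$, let $V^{(k)}(x)$ have rows $ax_{ik}e_1$ for $i\le n$, and zero rows otherwise. These three inputs sum to zero, and each has norm at most $2a\sqrt n=\rho$.

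Dold's theorem (1983) states that, for a nontrivial finite group, there is no equivariant map from a $d$-connected free complex to a free complex of dimension at most $d$. Suppose that the three values $\Psi(V^{(k)}(x))$ were never all equal. Subtracting their mean and normalizing would give an equivariant map from $X$ to the unit sphere of

$$
\{(y_1,y_2,y_3)\in(\mathbb R^N)^3:y_1+y_2+y_3=0\}.
$$

This sphere has dimension $2N-1$ and carries a free action, contradicting the theorem. Hence the three feature vectors agree for some $x\in X$.

At this $x$, the model $f(V)=V^T\Theta(\Psi(V))$ satisfies $\sum_kf(V^{(k)})=0$. On the other hand, $x$ lies in a face of dimension at most $2N$, so at least $n-2N=n/2$ of its factors are vertices of $\Delta$. Therefore

$$
\sum_{k=1}^3F(V^{(k)})_1\le-\frac a{2n}\cdot\frac n2\cdot\frac5{24}=-\frac{5a}{96}.
$$

At one of the three inputs, the error is at least

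$$
\frac{5a}{288}=\frac{5\rho}{1152\sqrt N}\ge\frac{\rho}{231\sqrt N}.\qquad∎
$$
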